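# Lipschitz Learning on Graphs with Noisy Labels: Locality and a Sharp Moment Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz learning interpolates labels on a weighted graph by solving the graph infinity Laplace equation. Its known continuum limits require labels with uniformly bounded Lipschitz constant, which excludes noise. We show that the method averages out noise, although its equation involves only a maximum and a minimum. Suppose that the labelled vertices are spread evenly over a $k$-dimensional manifold and carry independent symmetric errors with more than $3k$ moments. Then, away from the manifold, the solution approaches the noise-free one at an algebraic rate. The point cloud is arbitrary, and the bandwidth may exceed its resolution by an arbitrarily slowly growing factor. The number $3k$ cannot be lowered, and symmetry cannot be weakened to mean zero. The main tool is a locality estimate for all weighted graphs: labels at distance $R$ from a vertex influence its value by at most $C\sqrt{D/R}$, where $D$ is the distance to the nearest label. This estimate is also sharp.

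## 1 Introduction

In graph-based semi-supervised learning, labels on a subset $\mathcal O_n$ of a data set $\Omega_n$ are propagated along a graph with weights $w_{xy}$. Lipschitz learning [11] keeps the labels fixed and solves

$$\min_{y}w_{xy}\big(u(y)-u(x)\big)+\max_{y}w_{xy}\big(u(y)-u(x)\big)=0,\qquad x\notin\mathcal O_n. \tag{1.1}$$

Calder [6] identified the continuum limit for a fixed label set, and Roith and Bungert [13] introduced varying label sets. Bungert, Calder and Roith [4] proved rates of convergence to an absolutely minimizing Lipschitz extension (AMLE) on very sparse graphs, with $\mathcal O_n$ approximating any closed set $\mathcal O$. They reached the connectivity scale for Poisson clouds in [5].

All of these results need a uniform Lipschitz bound on the labels. Once $\mathcal O_n$ may fill out a curve or a surface, as in [4], independent errors of any fixed size destroy this bound. We ask whether the continuum limit survives such errors without any regularization.

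There is reason for doubt. Equation (1.1) sees only extreme values, and a single label is very influential. By Peres, Schramm, Sheffield and Wilson [12], a boundary cap of radius $\rho$ has infinity harmonic measure of order $\rho^{1/3}$ in every dimension. A $k$-dimensional manifold carries about $\rho^{-k}$ labels at spacing $\rho$. The sum of their squared influences thus diverges, and bounded-difference inequalities give nothing.

The same count suggests what one can hope for. With $q$ moments, the largest error can be about $\rho^{-k/q}$. Its effect $\rho^{1/3-k/q}$ vanishes only if $q>3k$. We prove that this threshold is correct:

- Symmetric noise with $q>3k$ moments averages out at an algebraic rate, under the weakest bandwidth condition of [4].
- For each $q<3k$, some symmetric noise with $q$ moments makes the solutions blow up. Bounded noise with mean zero can leave a permanent bias.
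- On every weighted graph, solutions of (1.1) depend locally on the labels, with optimal decay exponent $1/2$.

The closest work known to us is that of Feldman, Kim and Souganidis [9] on bounded, stationary random Dirichlet data for uniformly elliptic equations. It rests on concentration inequalities and needs convexity or concavity of the operator, a restricted ellipticity ratio, or a log-Sobolev inequality. Our operator is degenerate and nonconvex, the graph has no stationarity, and the noise may be discrete or heavy-tailed. The locality estimate quantifies the uniqueness of bounded solutions on unbounded spaces, for which see [8, 10, 12]. We are not aware of an earlier quantitative version.

Locality is the key step. Barriers compare a solution with an explicit function, whereas we must compare two unknown solutions with the same rough labels nearby. For this we run the max-ball argument of Armstrong and Smart [1], with the quadratic perturbation used in [4, 14], and keep adapting the radius to the slope. Locality then lets us flip or exchange the noise in one region while hardly changing the solution in another. An induction over scales finishes the proof. The exponent $1/3$ enters through singular solutions that go back to Aronsson [2].

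Section 2 states the results. Section 3 proves locality, and Section 4 provides two continuum estimates. We prove convergence in Section 5 and the lower bounds in Section 6.

## 2 Setting, Assumptions, and Main Results

We write $a\vee b$ and $a\wedge b$ for maximum and minimum.

### 2.1 The Discrete Problem

Let $G$ be a finite connected graph with symmetric weights $w_{xy}\ge0$. Give each edge the length $1/w_{xy}$, and let $d_G$ be the shortest-path distance.

For labels on a nonempty set of vertices, (1.1) has a unique solution. The difference of two solutions attains its maximum on the label set [6, Theorems 3.1 and 3.4]. In particular, the solution is monotone in the labels and commutes with the maps $t\mapsto at+c$ for all $a,c\in\mathbb R$.

### 2.2 Discrete to Continuum

Let $\Omega\subset\mathbb R^d$, $d\ge 2$, be a bounded domain, and let $d_\Omega$ be the geodesic distance in $\overline\Omega$. Let $\Omega_n\subset\overline\Omega$ be finite, with resolution $\delta_n:=d_H(\Omega_n,\overline\Omega)$ in the Hausdorff distance and closest point projection $\pi_n$. For $x\ne y$ the weights are
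$$w_{xy}=\frac{\eta(|x-y|/h_n)}{\sigma_\eta h_n}.$$

**Assumption 1.** The kernel $\eta$ is nonincreasing, vanishes on $(1,\infty)$, and has $\eta(1)>0$. The supremum $\sigma_\eta:=\sup_{t>0}t\eta(t)$ is finite and attained. We have $d_\Omega(x,y)/|x-y|\to1$ uniformly on $\overline\Omega$ as $|x-y|\to0$. Finally, $h_n\to0$ and $\delta_n/h_n\to0$.

These are the hypotheses of [4] together with $\eta(1)>0$, which holds for the constant, truncated Gaussian and singular kernels used there. By [4, Section 5.2], the graph distance $d_n$ satisfies, for large $n$,

$$|x-y|\le d_n(x,y)\le(1+C\delta_n/h_n)\,d_\Omega(x,y)+h_n. \tag{2.1}$$

Assumption 1 also gives $d_\Omega(x,y)\le C|x-y|$, and all edges have length at most $Ch_n$.

**Assumption 2.** The set $\mathcal O\subset\Omega$ is a compact $C^1$ submanifold without boundary, of dimension $1\le k\le d-1$. The label sets $\mathcal O_n\subset\Omega_n$ and the numbers $\rho_n$ satisfy
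$$h_n\vee d_H(\mathcal O_n,\mathcal O)\le\rho_n\to0.$$

### 2.3 The Noisy Problem

Fix a Lipschitz function $g:\overline\Omega\to\mathbb R$. Let $u$ be the AMLE of $g|_{\mathcal O}$ in $(\overline\Omega,d_\Omega)$. Let $u_n^0$ solve (1.1) with labels $g$, and let $u_n$ solve it with labels $g+\xi$, where $\xi=(\xi_x)_{x\in\mathcal O_n}$ is random.

**Assumption 3.** The set $\mathcal O_n$ is partitioned into groups of diameter at most $\rho_n$. The restrictions of $\xi$ to the groups are independent, and each has the same law as its negative.

The groups may be single vertices, and they need not be identically distributed. We measure the noise by
$$\mu_n:=\sup_{z\in\mathcal O}\ \mathbb E\max_{x\in\mathcal O_n,\ |x-z|\le2\rho_n}|\xi_x|^q .$$

We call the labels *evenly spaced* if their mutual distances are at least $c_0\rho_n$ for a fixed $c_0>0$. Then $\mu_n\le C\max_x\mathbb E|\xi_x|^q$. For uniformly bounded noise, $\mu_n$ is bounded however dense the labels are.

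### 2.4 Main Results

**Theorem 2.1 (Averaging of Noise).** *Let Assumptions 1–3 hold and let $q>3k$. There are $\gamma,C>0$, independent of $n$ and of the noise, such that for all large $n$*
$$\mathbb P\Big(\max_{x\in\Omega_n,\ \operatorname{dist}(x,\mathcal O)\ge\rho_n^\gamma}|u_n(x)-u_n^0(x)|>C\rho_n^\gamma\Big)\le C\mu_n\rho_n^{\gamma}.$$

A neighbourhood of $\mathcal O$ has to be excluded because $u_n$ interpolates the noise.

**Corollary 2.2 (Convergence to the AMLE).** *If also $\mu_n\rho_n^\gamma\to0$, then $|u_n-u|\to0$ in probability, uniformly over the vertices with $\operatorname{dist}(x,\mathcal O)\ge\rho_n^\gamma$. If $\Omega$ is convex, then with probability at least $1-C\mu_n\rho_n^\gamma$ the error there is at most*
$$C\big(\rho_n^\gamma+(\delta_n/h_n)^{1/4}+h_n^{1/5}\big).$$

*Proof.* Let $u_n'$ be the solution with labels $g$ on $\mathcal O_n':=\{x\in\Omega_n:\operatorname{dist}(x,\mathcal O)\le\delta_n\}$. By [4, Section 2.4], $u_n'\to u$ uniformly, at the rate $(\delta_n/h_n)^{1/4}+h_n^{1/5}$ if $\Omega$ is convex. Both $u_n^0$ and $u_n'$ are $\operatorname{Lip}(g)$-Lipschitz for $d_n$ [4, Section 3.3]. Hence $|u_n^0-u_n'|\le C\rho_n$ on $\mathcal O_n\cup\mathcal O_n'$, and by comparison everywhere. ∎

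**Theorem 2.3 (Sharpness).** *Let Assumptions 1 and 2 hold, with evenly spaced labels and i.i.d. noise.*

1. *For each $0<q<3k$ there are a symmetric law with finite $q$-th moment and a number $r>0$ such that, for every $M$,*
$$\limsup_{n\to\infty}\mathbb P\Big(\max_{\operatorname{dist}(x,\mathcal O)\ge r}|u_n(x)|>M\Big)\ge 1/e.$$
2. *Let $g=0$, let $\xi_x+p$ be Bernoulli with parameter $p$, and let $\beta>1/3$. There is $c>0$ such that, for all fixed $p\in(0,1)$ and $r>0$,*
$$\mathbb P\Big(\min_{\operatorname{dist}(x,\mathcal O)\ge r}u_n(x)\ge c\,p^{\beta/k}-p\Big)\to1.$$

In part 2 the noise is bounded with mean zero, yet the lower bound is positive when $\beta<1$ and $p$ is small.

The last result needs none of the assumptions above.

**Theorem 2.4 (Locality).** *Let $u,v$ solve (1.1) on a finite connected weighted graph $G$, with labels in $[-1,1]$ on the same set $Z$. If their labels agree on $\{z\in Z:d_G(x,z)<R\}$, then*
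$$|u(x)-v(x)|\le C\sqrt{d_G(x,Z)/R}$$
*with an absolute constant $C$. The exponent $1/2$ cannot be increased.*

### 2.5 Possible Extensions

We do not decide the critical case $q=3k$, and our exponent $\gamma$ is small and not optimized. The law in Theorem 2.3(1) is lacunary. We expect divergence for Pareto tails of index below $3k$ as well, but do not prove it.

## 3 Discrete: Locality of the Graph Infinity Laplacian

### 3.1 Slopes and Metric Graphs

We need locality both on graphs and in $\mathbb R^d$, so we work in a geodesic space $\mathcal X$ with compact closed balls. For a locally Lipschitz function $u$, put
$$s_u(x):=\lim_{r\downarrow0}\operatorname{Lip}(u;B(x,r)).$$
This function is upper semicontinuous.

**Definition 3.1.** A locally Lipschitz function $u$ is a *subsolution* in an open set $U$ if
$$\max_{\overline B(x,r)}u\ge u(x)+r\,s_u(x)\qquad\text{whenever }\overline B(x,r)\subset U. \tag{3.1}$$
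It is a *supersolution* if $-u$ is a subsolution.

For a subsolution $u$ and a supersolution $f\ge0$, this gives the gradient and Harnack estimates
$$s_u(x)\le\frac2r\max_{\overline B(x,r)}|u|,\qquad s_f(x)\le\frac{f(x)}r. \tag{3.2}$$

Infinity harmonic functions in $\mathbb R^d$ are both sub- and supersolutions. Indeed, comparison with cones [7] bounds $\operatorname{Lip}(u;B(x,t))$ by $(\max_{\overline B(x,r)}u-\inf_{B(x,t)}u)/(r-t)$ for small $t$.

For a weighted graph, let $\mathcal X$ be the *metric graph* whose edges are intervals of length $1/w_{xy}$, and extend functions linearly along edges. Solutions of (1.1) are then sub- and supersolutions off the label set. To see this, note that at an unlabelled vertex the steepest ascent equals the steepest descent. So one can walk uphill from $x$ with slope at least $s_u(x)$ until one meets a label, and likewise downhill.

We recall the standard increasing slope estimate.

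**Lemma 3.2.** *If $y$ maximizes a subsolution $u$ on $\overline B(x,r)\subset U$, then $s_u(y)\ge(u(y)-u(x))/r$.*

*Proof.* Put $\sigma=(u(y)-u(x))/r$ and suppose $s_u(y)<\sigma$. Let $\zeta:[0,\ell]\to\mathcal X$ be a unit-speed geodesic from $x$ to $y$, and let $\varphi(t)=u(\zeta(t))-u(x)-\sigma t$. Then $\varphi(0)=0\le\varphi(\ell)$, and $\varphi$ is strictly decreasing near $\ell$. Hence there is $t$ with $\varphi(t)>0$ and $\varphi'(t)>0$, so that $s_u(\zeta(t))>\sigma$. Now (3.1) on $\overline B(\zeta(t),r-t)$ produces a value larger than $u(y)$, a contradiction. ∎

### 3.2 The Locality Estimate

The following version allows large values near the labels, as unbounded noise requires.

**Theorem 3.3.** *Let $U\subset\mathcal X$ be open, $x_0\in U$, $B=B(x_0,R)$, $D\ge\operatorname{dist}(x_0,\partial U)$ and $0\le b<1/2$. Let $u,v$ be continuous on $\overline U\cap\overline B$, with $u\le v$ on $\partial U\cap B$. Suppose that, in $U\cap B$, the function $u$ is a subsolution, $v$ is a supersolution, and*
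$$|u|,|v|\le V\Big(1\vee\frac{D}{\operatorname{dist}(\cdot,\partial U)}\Big)^b .$$
*Then $u(x_0)-v(x_0)\le C_bV\sqrt{D/R}$, where $C_b$ depends only on $b$.*

*Proof.* Steps 1–3 treat $b=0$. Normalize $V=1$ and write $u(x_0)-v(x_0)=2\kappa$. We may assume $\kappa\in(0,1]$. We derive a contradiction from
$$R>R':=5\cdot10^5D/\kappa^2.$$
All points and balls used below lie in $\overline B(x_0,R')$, as Step 3 verifies inductively.

Put $E=u-v-\kappa$ and $s=s_u\vee s_v$. Then $E<0$ on $\partial U\cap B$. Along a geodesic starting in $U$, the function $E$ is $2\tau$-Lipschitz up to the first point that lies in $\partial U$ or has $s\ge\tau$.

Call a triple $(x,\sigma,\lambda)$ with $x\in U$ and $\sigma,\lambda>0$ *admissible* if
$$s(x)\ge\sigma,\qquad E(x)\ge100\lambda.$$
Since $E\le2$, this forces $\lambda\le1/50$.

**Step 1.** Let $\sigma_0=\kappa/(4D)$, and follow a shortest path from $x_0$ to $\partial U$. While $s<\sigma_0$ we have $E\ge\kappa/2$. So the path meets a point $x\in U$ with $s(x)\ge\sigma_0$ and $E(x)\ge\kappa/2$. The triple $(x,\sigma_0,\lambda_0)$ with $\lambda_0=\kappa/200$ is admissible.

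**Step 2.** Let $(x,\sigma,\lambda)$ be admissible. We find $x'$ within distance $201/(\sigma\lambda)$ of $x$ such that
$$(x',\tfrac34\sigma,2\lambda)\quad\text{or}\quad(x',4\sigma,\tfrac12\lambda)\quad\text{is admissible.} \tag{3.3}$$

Put $\varepsilon=\lambda/\sigma$, $u_1=u$, $u_2=-v$ and $F(t)=t+\lambda t^2$. On $[-1,1]$ we have $t\le F(t)\le t+\lambda$ and $|F'-1|\le1/25$. Define
$$p_i(y)=\max_{\overline B(y,\varepsilon)}F(u_i)-F(u_i(y)),\qquad p=p_1\vee p_2,\qquad\Phi(y)=\sum_{i=1}^2\max_{\overline B(y,\varepsilon)}F(u_i)-\kappa.$$
Call $y$ *flat* if $\overline B(y,3\varepsilon)\subset U$ and $s<4\sigma$ on this ball.

Start at $y_0=x$. As long as $y_j$ is flat and $j<J:=\lceil200/\lambda^2\rceil$, choose $i$ with $p_i(y_j)=p(y_j)$, and let $y_{j+1}$ maximize $u_i$ on $\overline B(y_j,\varepsilon)$. Write $a=u_i(y_{j+1})-u_i(y_j)$.

By Lemma 3.2, $s_{u_i}(y_{j+1})\ge a/\varepsilon$. By (3.1), $u_i$ gains at least $a$ once more on $\overline B(y_{j+1},\varepsilon)$. Since $F''=2\lambda$,
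$$p_i(y_{j+1})\ge p(y_j)+2\lambda a^2.$$
Thus $p(y_j)$ increases with $j$. As $p(y_0)\ge\frac{24}{25}\lambda$ by (3.1), we have $a\ge\frac34\lambda$ at each step, and so $s(y_{j+1})\ge\frac34\sigma$. Bounding the other maximum in $\Phi(y_{j+1})$ from below by the value at $y_j$, we get
$$\Phi(y_{j+1})\ge F(u_1(y_j))+F(u_2(y_j))-\kappa+2p(y_j)+2\lambda a^2\ge\Phi(y_j)+\lambda^3 .$$

Let $y_j$ be the last point. If $j\ge1$, flatness of $y_{j-1}$ gives $\Phi(y_j)\le E(y_j)+10\lambda$, and we have $\Phi(y_0)\ge E(x)$. Therefore
$$E(y_j)\ge90\lambda+j\lambda^3,$$
which also holds if $j=0$.

If $j=J$, then $x'=y_j$ gives the first alternative in (3.3). Otherwise $y_j$ is not flat. A geodesic of length at most $3\varepsilon$ then leads from $y_j$ to a first point $x'$ that lies in $\partial U$ or has $s(x')\ge4\sigma$. There $E(x')\ge90\lambda-24\lambda\ge50\lambda$. Hence $x'\notin\partial U$, and the second alternative holds.

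The whole step takes place within distance $(J+3)\varepsilon\le201/(\sigma\lambda)$ of $x$.

**Step 3.** Iterate Step 2. In both alternatives the product $\sigma\lambda$ grows by a factor of at least $3/2$. So the construction stays within distance $D+603/(\sigma_0\lambda_0)\le R'$ of $x_0$ and never stops. Since $\lambda\le1/50$, we have $\sigma\to\infty$. But the points of the admissible triples lie in the compact subset $\{E\ge0\}\cap\overline B(x_0,R')$ of $U\cap B$, on which $s$ is bounded. This contradiction proves the case $b=0$.

**Step 4.** For $b>0$, put $D_j=2^{-j}D$ and $\ell_j=c_bR\,2^{-j(1/2-b)}$, with $c_b$ chosen so that $\sum_{j\ge1}\ell_j=R/2$. Let $m_j$ be the supremum of $(u-v)_+$ over the points of $U\cap\overline B(x_0,\ell_1+\dots+\ell_j)$ with $\operatorname{dist}(\cdot,\partial U)\le D_j$, or zero if there are none. We claim that
$$m_{j-1}\le m_j+CV2^{jb}\sqrt{D_{j-1}/\ell_j}\le m_j+C_bV\sqrt{D/R}\;2^{-j(1/2-b)/2}.$$

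Let $x$ be a point counted in $m_{j-1}$. If $x\notin U_j:=\{y\in U:\operatorname{dist}(y,\partial U)>D_j\}$, or if $m_j\ge2V2^{jb}$, then $(u-v)(x)\le m_j$. Otherwise, apply the case $b=0$ to $u$ and $v+m_j$ in $U_j\cap B(x,\ell_j)$. This proves the claim.

By uniform continuity $m_j\to0$, and summing over $j$ completes the proof. ∎

### 3.3 Optimality

*Proof of Theorem 2.4.* The estimate is Theorem 3.3 on the metric graph, with $b=0$ and $U=\mathcal X\setminus Z$.

For optimality, let $m$ be large and even, and put $N=m^2$. Take the vertices $(i,j)$ with $0\le i\le m$, $0\le j\le N$ and $i+j\equiv m/2\pmod 2$. Join $(i,j)$ to $(i\pm1,j+1)$ with weight $(1+1/N)^j$. Label the vertices with $i\in\{0,m\}$ or $j=N$. Attach one more labelled vertex, with value $1/2$, to $x=(m/2,0)$ by an edge of weight one. Put
$$u(i,j)=\frac im,\qquad v(i,j)=\frac im+\frac1{20m}\cos^{N-j}\Big(\frac\pi m\Big)\sin\frac{\pi i}m .$$

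At an unlabelled vertex, the increments of $v$ towards row $j+1$ are $\pm a$ for some $a\ge1/(2m)$. Those towards row $j-1$ have modulus at most $a+\pi^2/(20m^3)\le(1+1/N)a$. The increment along the extra edge has modulus at most $a$. Hence $v$ solves (1.1), and so does $u$.

The labels differ only in row $N$, at distance at least $m^2/e$ from $x$. Yet $d_G(x,Z)\le1$ and $v(x)-u(x)\ge c/m$. ∎

## 4 Continuum: Infinity Harmonic Functions near a Plane

Let $T\subset\mathbb R^d$ be a $k$-dimensional subspace, $H=\operatorname{dist}(\cdot,T)$, and $Q=\{|x|\le3,\ H\ge1\}$.

We use the following result [3, Theorem C]. In a circular cone with vertex $0$ and half-opening $\omega\in(0,\pi]$, there is a positive infinity harmonic function
$$\Phi_\beta(x)=|x|^{-\beta}\varphi(x/|x|),\qquad\beta=\frac{\pi^2}{4\omega(\pi+\omega)},$$
which is symmetric about the axis and vanishes continuously on the lateral boundary. Note that $\omega<\pi/2$ if $\beta>1/3$, and $\omega>\pi/2$ if $\beta<1/3$.

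**Lemma 4.1.** *Let $\beta>1/3$ and $K\ge10$, and let $\nu\perp T$ be a unit vector. Let $f\ge0$ be infinity harmonic in the component $S$ of $\{|x|<10,\ H>1/K\}$ that contains $\nu$. Then*
$$f(p+2\nu/K)\le C_\beta K^\beta f(y)\qquad\text{for all }p\in T\cap\overline B(0,1),\ y\in Q\cap S,$$
*where $C_\beta\ge1$ does not depend on $K$.*

*Proof.* Take the cone with axis $\nu$ and vertex $a=p+\nu/K$, and normalize $\max\varphi=\varphi(e_*)=1$. Put $f_0=f(p+2\nu/K)$. By (3.2), $f\ge cf_0$ on the cap of the cone where $|x-a|=1/K$. Comparison in the part of the cone where $1/K<|x-a|<4$ gives
$$f(x)\ge cf_0K^{-\beta}\big(\Phi_\beta(x-a)-4^{-\beta}\big).$$
Evaluate this at $a+2e_*$. That point is joined to $y$ by a curve of bounded length whose distance to $\partial S$ is bounded below, so (3.2) finishes the proof. ∎

The second lemma says that one cluster of large values has little effect.

**Lemma 4.2.** *Let $0<b<1/3$ and $C_0>0$. For each sufficiently large $L$ there is $K\ge10$ with the following property. Let $p\in T$, and let $W$ be infinity harmonic in $B(0,L)\setminus T$ with $|W|\le L^b(1\vee1/H)^b$. Suppose that*
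$$|W(x)|\le\tfrac12+C_0(KL)^b(K|x-p|)^{-1/2}\qquad\text{if }|x|<L-1,\ H(x)=\tfrac3{2K}.$$
*Then $|W|\le3/4$ on $Q$.*

*Proof.* Fix $\beta\in(b\vee\frac18,\frac13)$. Take the planar function $\Phi_\beta$ whose axis is the second coordinate axis. It is positive on the closed upper half-plane minus the origin. Writing $x=(x',x'')\in T\times T^\perp$, set $\Psi(x)=\Phi_\beta(|x'|,|x''|)$, normalized so that
$$|x|^{-\beta}\le\Psi(x)\le C|x|^{-\beta}.$$
The map $x\mapsto(|x'|,|x''|)$ is $1$-Lipschitz and sends balls onto balls of the quadrant. Since $\Phi_\beta$ is even in its first variable, $\pm\Psi$ inherit (3.1) on $\mathbb R^d\setminus T$.

Let $U=\{H>3/(2K)\}$ and $v=\frac12+C_0L^bK^{b-\beta}\Psi(\cdot-p)$. On $\overline U$ we have $K|x-p|\ge KH\ge1$. Hence $|W|\le v$ on $\partial U\cap B(0,L-1)$, and $v\le CL^b(1\vee1/H)^b$ in $U$. Theorem 3.3 with $D=3$ and $R=L/2$ gives, for $y\in Q$,
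$$|W(y)|\le\tfrac12+CL^bK^{b-\beta}+CL^{b-1/2}.$$
Choose first $L$ and then $K$ large. ∎

## 5 Discrete-to-Continuum Convergence

Fix $b\in(k/q,1/3)$, write $\rho=\rho_n$, and take $n$ large. Let $v$ solve (1.1) with labels $\xi$. Put $H_n=\operatorname{dist}(\cdot,\mathcal O)\vee\rho$. For $z\in\mathcal O$ and $\ell\ge r\ge\rho$, define
$$Q(z,r)=\{x\in\Omega_n:|x-z|\le3r,\ H_n(x)\ge r\},$$
$$X(z,r)=\max_{Q(z,r)}|v|,\qquad Y(z,r,\ell)=\max_{x\in\Omega_n,\ |x-z|\le\ell}|v(x)|\Big(1\wedge\frac{H_n(x)}r\Big)^b,$$
with $\max\emptyset=0$. Balls are Euclidean unless stated otherwise. We often use that an $r$-separated subset of $\mathcal O\cap\overline B(z,\ell)$ has at most $C(\ell/r)^k$ points.

### 5.1 Deterministic Estimates

By (2.1), any point on an edge with endpoint $x$ is within distance $CH_n(x)$ of $\mathcal O_n$ in the metric graph $\mathcal X_n$. A bound $V(1\vee r/H_n)^b$ at the vertices therefore gives the growth hypothesis of Theorem 3.3 for $U=\mathcal X_n\setminus\mathcal O_n$ and $D=Cr$.

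**Lemma 5.1.** *Let $z'\in\mathcal O$, $s\ge3r$ and $\overline B(z',s)\subset\overline B(z,\ell)$. If two label vectors $\xi,\xi'$ agree on $B(z',s)$, then their solutions satisfy*
$$|v-v'|\le C_1\sqrt{r/s}\;\big(Y(z,r,\ell)\vee Y'(z,r,\ell)\big)\qquad\text{on }Q(z',r).$$

*Proof.* This is trivial if $s/r$ is below a fixed constant. Otherwise apply Theorem 3.3 at an unlabelled $x\in Q(z',r)$ with $R=s/2$. Every edge meeting that metric ball has both endpoints in $B(z',s)$. ∎

**Lemma 5.2.** *Let $z\in\mathcal O$ and $\rho\le\ell\le\bar\ell$. Let $f$ solve (1.1) off a vertex set $Z\supset\mathcal O_n$, and suppose that $|f(x)|\le\tau(1\vee|x-z|/\bar\ell)^b$ on $Z$. Then*
$$|f|\le\Big(1+C\sqrt{\ell/\bar\ell}\Big)\tau\qquad\text{on }\Omega_n\cap\overline B(z,\ell).$$

*Proof.* Let $M=\tau\vee\max_{\Omega_n}|f|\,(1\vee|\cdot-z|/\bar\ell)^{-b}$. For a vertex $x\notin Z$, put $s=|x-z|\vee\bar\ell$. Compare $\pm f$ with the constant $\tau((K+1)s/\bar\ell)^b$, using the bounded case of Theorem 3.3 with $D=Cs$ and $R=Ks$. This gives
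$$M\le(K+1)^b\tau+CK^{b-1/2}M.$$
Taking $K$ large yields $M\le C\tau$, which suffices if $\ell>\bar\ell/2$. Otherwise, compare $\pm f$ with $\tau$, using $D=C\ell$ and $R=\bar\ell/2$. ∎

We say that a statement holds *at mesoscopic scales* if, for some $K_0$, it holds for all $n$, all $z\in\mathcal O$ and all $K_0\rho_n\le R\le1/K_0$. If it does not, it fails along a sequence as in the next lemma.

**Lemma 5.3 (Blow-Up).** *Consider a sequence with $n\to\infty$, $z\in\mathcal O$, $R\to0$ and $R/\rho_n\to\infty$. Along a subsequence, the tangent spaces of $\mathcal O$ at $z$ converge to some $T$, and $H_n(z+Rx)/R\to H(x)$ locally uniformly.*

*Let $f_n$ solve (1.1), and suppose that the functions $f_n(\pi_n(z+R\,\cdot))$ are locally uniformly bounded on an open set $S\subset\mathbb R^d\setminus T$. Then a further subsequence converges locally uniformly in $S$ to an infinity harmonic function.*

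*Proof.* The first claim holds because $\mathcal O$ is compact and $C^1$. In particular, the rescaled labels leave every compact subset of $S$. Since $\mathcal O$ has positive distance to $\partial\Omega$, (2.1) shows that $d_n/R$ converges locally uniformly to the Euclidean distance. Now (3.2) and the Arzelà–Ascoli argument give a locally Lipschitz limit.

The $f_n$ satisfy comparison with graph distance functions [4, Theorem 3.2]. In the limit this becomes comparison with cones, which characterizes infinity harmonic functions [7]. ∎

### 5.2 Induction over Scales

By homogeneity we may assume $\mu_n=1$ in this subsection. Set
$$\psi(t)=t^{-\Lambda}\vee\theta t^{-q},\qquad a(r)=A(\rho/r)^\alpha,$$
where $\Lambda\ge q$, $0<\theta\le1$, and $0<\alpha\le\frac1\Lambda\wedge\frac{b-k/q}2$. For $\lambda\ge1$ we have
$$\lambda^{-\Lambda}\psi(t)\le\psi(\lambda t)\le\lambda^{-q}\psi(t). \tag{5.1}$$

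**Proposition 5.4.** *The constants $\Lambda,\theta,\alpha,A$ and $K_0$ can be chosen independently of $n$ and of the noise such that, for $\rho\le R\le1/K_0$,*
$$\mathbb P\big(X(z,R)>t\,a(R)\big)\le\psi(t)\qquad\text{for all }z\in\mathcal O,\ t>0. \tag{5.2}$$

We begin with a consequence of the induction hypothesis.

**Lemma 5.5.** *If (5.2) holds at all scales in $[\rho,r]$, then for $\ell\ge r$, $\varepsilon\in(0,1]$ and $t>0$,*
$$\mathbb P\big(Y(z,r,\ell)>(1+\varepsilon)t\,a(r)\big)\le C\Big(\frac{\ell}{\varepsilon^2r}\Big)^k\psi(t).$$
*The constant $C$ does not depend on $\Lambda,\theta,\alpha,A$.*

*Proof.* Let $\bar\ell=C\ell/\varepsilon^2$ with $C$ large. Consider the event that
$$|v(x)|\le t\,a(r)\Big(1\vee\frac{|x-z|}{\bar\ell}\Big)^b\Big(1\vee\frac r{H_n(x)}\Big)^b\qquad\text{whenever }H_n(x)<2r. \tag{5.3}$$

For $i,j\ge0$ put $r_j=2^{-j}r\vee\rho$. The vertices with $2^{-j}r\le H_n<2^{1-j}r$ and $2^i\le1\vee|x-z|/\bar\ell<2^{i+1}$ are covered by at most $C(2^{i+j}\bar\ell/r)^k$ sets $Q(z',r_j)$. At these vertices the right side of (5.3) is at least
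$$t\,a(r_j)\,2^{-\alpha}\,2^{(b-\alpha)(i+(j-1)_+)}.$$
By (5.1), (5.2) and $\alpha\Lambda\le1$, the probability that (5.3) fails is at most
$$C(\bar\ell/r)^k\psi(t)\sum_{i,j\ge0}2^{(i+j)(k-q(b-\alpha))}.$$
The sum is bounded because $q(b-\alpha)\ge(qb+k)/2>k$.

Now suppose that (5.3) holds. Replace $v$ by zero on $\{H_n<r\}$. The result still solves (1.1) off $Z=\{H_n<2r\}$, since $h_n\le r$. Lemma 5.2 gives $|v|\le(1+\varepsilon)t\,a(r)$ on $\overline B(z,\ell)\cap\{H_n\ge r\}$. The other vertices of this ball are covered by (5.3). ∎

*Proof of Proposition 5.4.* In Steps 1 and 2 we assume (5.2) at all scales in $[\rho,R/2]$ and prove it at a mesoscopic scale $R$. We measure $v$ in units of $a(R)$, so that $a(R)=1$. The case $t\le1$ is trivial.

The constants are chosen in the order
$$L,\quad K,\quad t_1,\quad(m,K',\Lambda),\quad\theta,\quad\alpha,\quad K_0,\quad A.$$
We take $\alpha$ so small that $(K\vee K')^{\alpha\Lambda}\le2$. We take $K_0\ge K\vee K'$ so large that the mesoscopic statements below hold.

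**Step 1: Large $t$, by exchanging noise.** Put $C_0=2C_1+4$, and let $L,K$ be as in Lemma 4.2. Write
$$r=R/K,\quad\Gamma=(KL)^b,\quad Y_1=Y(z,R/2,3LR),\quad Y=Y(z,r,3LR)\le K^bY_1 .$$
By Lemma 5.5 with $\varepsilon=1$, and by (5.1), we can fix $L$ so large that
$$\mathbb P(Y_1>L^bt)\le CL^k\psi(L^bt/4)\le CL^{k-bq}\psi(t)\le\tfrac12\psi(t).$$

Let $(z_i)$ be a maximal $r$-separated subset of $\mathcal O\cap\overline B(z,LR)$, and put $X_i=X(z_i,r)$. For each pair with $s:=|z_i-z_j|/3\ge3r$, define
$$F_{ij}=\Big\{Y\le\Gamma t,\ \ X_i\wedge X_j\ge\tfrac t2+C_1\Gamma t\sqrt{r/s}\Big\}.$$

No group meets both $B(z_i,s)$ and $B(z_j,s)$. Take an independent copy $\xi'$ of $\xi$, and exchange the values of $\xi$ and $\xi'$ on the groups that meet $B(z_i,s)$. This gives two independent copies $\xi^1,\xi^2$ of $\xi$, with $\xi^1=\xi$ on $B(z_i,s)$ and $\xi^2=\xi$ on $B(z_j,s)$.

Suppose $\xi\in F_{ij}$. By Lemma 5.1, either $Y(\xi^1)>\Gamma t$ or $X_i(\xi^1)\ge t/2$. In both cases $Y(\xi^1)\ge t/2$, and the same argument applies to $\xi^2$. Since $a(r)\le2$, Lemma 5.5 gives
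$$\mathbb P(F_{ij})\le\mathbb P(Y\ge t/2)^2\le C(KL)^{2k}\psi(t/10)^2 .$$

Now suppose that $Y_1\le L^bt$ and that no $F_{ij}$ occurs. Let $z_*$ be a point $z_i$ with the largest $X_i$. A vertex $x$ with $r\le H_n(x)\le2r$ and $|x-z|\le LR-2r$ lies in some $Q(z_j,r)$. If $|z_j-z_*|\ge9r$, we use the failure of the corresponding event. Otherwise we use $X_j\le\Gamma t$ and $|x-z_*|\le12r$. In both cases
$$|v(x)|\le\tfrac t2+C_0\Gamma t\sqrt{r/|x-z_*|}.$$
At mesoscopic scales these deterministic bounds imply $X(z,R)\le t$. If not, a blow-up limit $W$ of $v/t$ would satisfy the hypotheses of Lemma 4.2 and have $|W|\ge1$ somewhere on $Q$.

We conclude that
$$\mathbb P(X(z,R)>t)\le\tfrac12\psi(t)+C_2\psi(t/10)^2,$$
with $C_2\ge1$ independent of $\Lambda,\theta,\alpha,A$. For $t\ge100$, the definition of $\psi$ gives $\psi(t/10)^2\le(100/t)\psi(t)$. Hence (5.2) holds for $t\ge t_1:=200C_2$.

**Step 2: The range $1\le t\le t_1$, by flipping signs.** Fix $K_1>10\vee12C_1^2$. For an integer $m$ to be chosen, we now write
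$$K'=K_1m,\qquad r=R/K',\qquad s=K_1r/3,\qquad Y=Y(z,r,10R).$$
Since $k\ge1$, we can choose $z_1,\dots,z_m\in\mathcal O$ with $|z_i-z|=iR/m$. No group meets two of the balls $B(z_i,s)$. Let $\nu$ be a unit normal to $\mathcal O$ at $z$. At mesoscopic scales, the vertices $x_i^\pm=\pi_n(z_i\pm2r\nu)$ belong to $Q(z_i,r)$. Consider the event
$$F=\{Y\le2t\ \text{ and }\ v(x_i^+)\ge t/2\text{ for all }i\}.$$

The group $\{\pm1\}^m$ acts on label vectors, with the $i$-th sign multiplying the noise on all groups that meet $B(z_i,s)$. This action preserves the law of $\xi$.

Suppose that $\xi$ and an image $\xi'$ with negative $i$-th sign both belong to $F$. Then $-\xi'=\xi$ on $B(z_i,s)$, and Lemma 5.1 gives
$$t\le v(x_i^+)+v'(x_i^+)\le2tC_1\sqrt{3/K_1}<t,$$
which is impossible. So the $2^m$ images of $F$ are disjoint, and $\mathbb P(F)\le2^{-m}$. The same bound holds for the three events obtained by replacing $v$ with $-v$, or $x_i^+$ with $x_i^-$, or both.

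Put $\varepsilon=1/(4C_{1/2}\sqrt{K'})$, with $C_{1/2}$ from Lemma 4.1. We claim that, at mesoscopic scales, the inequalities $Y\le(1+\varepsilon)t$ and $X(z,R)>t$ force one of these four events.

Otherwise, after a choice of signs for $v$ and $\nu$, a blow-up limit $W$ of $v/t$ satisfies $W\le1+\varepsilon$ on the set $S$ of Lemma 4.1, taken with $K'$. It also satisfies $W(y)\ge1$ for some $y\in Q\cap S$, and $W(p+2\nu/K')\le1/2$ for some $p\in T\cap\overline B(0,1)$. Lemma 4.1 for $f=1+\varepsilon-W$ then gives $\frac12\le C_{1/2}\sqrt{K'}\,\varepsilon=\frac14$, a contradiction.

We apply Lemma 5.5 with $\varepsilon/3$, noting that $(1+\varepsilon/3)^2\le1+\varepsilon$ and $a(r)^\Lambda\le2$. Together with the claim, this gives
$$\mathbb P(X(z,R)>t)\le Cm^{2k}\Big((1+cm^{-1/2})^{-\Lambda}t^{-\Lambda}+\theta\Big)+2^{2-m},$$
with $c,C$ independent of $m,\Lambda,\theta$. Take $\Lambda=m^{3/4}$, and choose $m$ so large that $\Lambda\ge q$ and
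$$Cm^{2k}(1+cm^{-1/2})^{-\Lambda}\le\tfrac13,\qquad2^{2-m}\le\tfrac13t_1^{-\Lambda}.$$
This is possible because $t_1$ does not depend on $\Lambda$. Then choose $\theta$ with $Cm^{2k}\theta\le\frac13t_1^{-\Lambda}$. For $1\le t\le t_1$, the probability is at most $t^{-\Lambda}\le\psi(t)$.

**Step 3: The initial scales.** Let $\rho\le R\le K_0\rho$. Lemma 5.2 with $Z=\mathcal O_n$ and $\ell=\bar\ell=3K_0\rho$ gives
$$X(z,R)\le C\max_{x\in\mathcal O_n}|\xi_x|\,(1\vee|x-z|/\bar\ell)^{-b}.$$
Cover the labels by balls of radius $2\rho$ centred at a $\rho$-net of $\mathcal O$. Since $bq>k$, we obtain
$$\mathbb EX(z,R)^q\le C\sum_{i\ge0}2^{-ibq}(2^iK_0)^k\le CK_0^k.$$
For large $A$, Markov's inequality gives (5.2) at these scales. Steps 1 and 2 then double the range of valid scales until it reaches $1/K_0$. ∎

### 5.3 Convergence Rates

*Proof of Theorem 2.1.* Let $r_0=1/K_0$ and $Y_*=Y(z,r_0,1+\operatorname{diam}\Omega)$ for some $z\in\mathcal O$. We undo the normalization of $\mu_n$. Proposition 5.4 and Lemma 5.5 give
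$$\mathbb P(Y_*>\tau)\le C\mu_n\rho^{\alpha q}\tau^{-q}\qquad\text{for all }\tau>0.$$
Take $\tau=\rho^{\alpha/2}$. Outside an event of probability $C\mu_n\tau^q$, we have
$$|v|\le\tau^{1-b}(1\vee\tau/H_n)^b\qquad\text{on }\Omega_n .$$
By comparison, $|u_n-v|\le\|g\|_\infty$. So both $|u_n|$ and $|v|$ are at most $C(1\vee\tau/H_n)^b$.

Let $x$ be a vertex with $\tau\le H_n(x)\le2\tau$. We compare $u_n$ with $v+g(x)\pm\operatorname{Lip}(g)\tau^{1/3}$, using Theorem 3.3 with $D=C\tau$ and $R=\tau^{1/3}$. This yields
$$|u_n(x)-v(x)-g(x)|\le C\tau^{1/3}.$$
Moreover $|v(x)|\le\tau^{1-b}$, and the Lipschitz bound for $u_n^0$ gives $|u_n^0(x)-g(x)|\le C\tau$. Hence $|u_n-u_n^0|\le C\tau^{1/3}$ on this layer.

No edge jumps over the layer, since $h_n\le\tau$. By comparison, the bound holds on all of $\{H_n\ge\tau\}$. The theorem follows with $\gamma=\alpha/6$. ∎

## 6 Lower Bounds

In this section the labels are evenly spaced. We first bound the influence of one label from below.

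**Lemma 6.1.** *Let $\beta>1/3$, and let $f$ solve (1.1) with label $1$ at $x_0\in\mathcal O_n$ and all other labels $0$. There are $c,K_0>0$, independent of $n$ and $x_0$, such that for large $n$ and $K_0\rho\le R\le1/K_0$,*
$$f(y)\ge c(\rho/R)^\beta\qquad\text{if }y\in\Omega_n,\ |y-x_0|\le4R,\ \operatorname{dist}(y,\mathcal O)\ge R.$$

*Proof.* All edges at $x_0$ lead downhill or are level. So $f\ge0$ is a supersolution off $\mathcal O_n\setminus\{x_0\}$.

This yields a Harnack inequality along curves. Fix $M\ge1$ and let $r\ge h_n$. Consider a curve in $\Omega$ of length at most $Mr$ that stays at distance at least $r/M$ from $\mathcal O_n\setminus\{x_0\}$. Since $\delta_n/h_n\to0$, for large $n$ we can follow it by edges whose Euclidean length is a small multiple of $h_n/M$. The resulting path has length at most $C_Mr$ in $\mathcal X_n$. The map from $\mathcal X_n$ to $\mathbb R^d$ that sends edges affinely to segments is $1$-Lipschitz. So the path stays at distance at least $r/(2M)$ from those labels in $\mathcal X_n$. By (3.2), the values of $f$ at its ends agree up to a factor $C_M$.

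Let $z\in\mathcal O$ be closest to $x_0$, let $\nu$ be any unit normal at $z$, and put $F(R)=f(\pi_n(z+2R\nu))$.

For each fixed $M$ we have $F(R)\ge c_M>0$ when $2\rho\le R\le M\rho$. To see this, follow the segment from $x_0$ to $z+2R\nu$, with detours around the disjoint balls of radius $c_0\rho/3$ centred at the other labels. Here we may assume $c_0\le1$.

Next fix $\beta'\in(1/3,\beta)$ and $K\ge10$ with $2C_{\beta'}K^{\beta'}\le K^\beta$. At mesoscopic scales,
$$F(R)\ge K^{-\beta}F(R/K).$$
Otherwise we blow up $f/F(R/K)$. By the Harnack inequality, this sequence is locally bounded on the component of $\mathbb R^d\setminus T$ containing $\nu$. Its limit contradicts Lemma 4.1 with $p=0$ and $y=2\nu$.

Iteration gives $F(R)\ge c(\rho/R)^\beta$. Finally, $y$ is joined to one of the points $z\pm2R\nu$ by a curve of length at most $CR$ at distance at least $R/2$ from $\mathcal O$. One more use of the Harnack inequality completes the proof. ∎

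*Proof of Theorem 2.3.* **Part 1.** Choose $1/3<\beta<\kappa<k/q$. Along a subsequence $n_j$, put
$$N_j=\#\mathcal O_{n_j}\ge c\rho_{n_j}^{-k},\qquad A_j=\rho_{n_j}^{-\kappa}.$$
Since $\beta<\kappa<k/q$, the subsequence can be taken so sparse that $A_j$ increases and
$$\sum_j\frac1{N_j}\le1,\qquad\sum_j\frac{A_j^q}{N_j}<\infty,\qquad N_j\sum_{i>j}\frac1{N_i}\to0,\qquad A_{j-1}=o\big(A_j\rho_{n_j}^\beta\big).$$
Let $\xi_x$ take each of the values $\pm A_j$ with probability $1/(2N_j)$, and the value zero otherwise. This law is symmetric and has a finite $q$-th moment.

For $n=n_j$, with probability tending to $1/e$, exactly one error has modulus $A_j$ and all others have modulus at most $A_{j-1}$. On this event, comparison and Lemma 6.1 with $R=r:=1/K_0$ give
$$\max_{\operatorname{dist}(x,\mathcal O)\ge r}|u_{n_j}(x)|\ge cA_j\rho_{n_j}^\beta-A_{j-1}-\|g\|_\infty\to\infty .$$

**Part 2.** The function $u_n+p$ is the solution with Bernoulli labels. Put $R=Cp^{-1/k}\rho$, and let $(z_i)$ be a maximal $R$-separated subset of $\mathcal O$. For $C$ large, independently of $p$, and for $n$ large, each of the disjoint balls $B(z_i,R/2)$ contains at least $1/p$ labels. Each therefore contains a label equal to $1$ with probability greater than $1/2$, independently of the others. On an enlarged probability space there are thus independent fair coins $\zeta_i\in\{0,1\}$ such that $\zeta_i=1$ only if the $i$-th ball contains such a label.

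Let $Z=\{x\in\Omega_n:\operatorname{dist}(x,\mathcal O)<2R\}$. Assign to each $x\in Z$ an index $i(x)$ with $|x-z_{i(x)}|\le3R$. By Lemma 6.1 and comparison,
$$u_n(x)+p\ge cp^{\beta/k}\zeta_{i(x)}\qquad\text{if }x\in Z,\ \operatorname{dist}(x,\mathcal O)\ge R.$$
This covers every vertex of $Z$ with a neighbour outside $Z$. Hence $u_n+p\ge cp^{\beta/k}f_n$ outside $Z$, where $f_n$ solves (1.1) with label set $Z$ and labels $\zeta_{i(x)}$.

Theorem 2.1 applies to $f_n$, with $6R$ in place of $\rho_n$, with $g\equiv1/2$, and with the groups $\{x:i(x)=i\}$. So $f_n\to1/2$ in probability, uniformly on $\{\operatorname{dist}(\cdot,\mathcal O)\ge r\}$. This proves the claim. ∎
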